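\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On exactness and Zeno behavior in linear-quadratic actuator scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study continuous-time actuator scheduling under a budget on total on-time, with the expected linear-quadratic cost as the objective. We assume that the input matrix has independent columns and that every actuator influences the penalized output. We characterize the systems that have an optimal on/off schedule for all finite horizons, budgets, weights and initial covariances; they form a very thin class. We also show that the relaxed optimum is free of Zeno behavior for all such data if and only if every actuator has relative degree one. If all actuators have relative degree $r$ and no on/off optimum exists, the best schedule with $N$ switches per actuator loses $\Theta(N^{-2r})$. Finally, for the infinite-horizon double integrator with a position penalty and a nonsingular initial covariance, an on/off optimum never exists: the optimal duty cycle is eventually exactly $10/(t-t_0)^4$.
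\end{abstract}

\maketitle

\section{Introduction}

\subsection{Linear-quadratic actuator scheduling}
Suppose the actuators of a linear system may be switched on only for a limited total time. One would like to know whether a best schedule exists, and whether it switches finitely often. Both questions have positive answers when the objective is the trace of the controllability Gramian \cite{IK,O}. That objective, however, is a surrogate for control performance. Here we take up the same questions for the cost of the linear-quadratic regulator.

Consider
\[ \dot x(t)=Ax(t)+BV(t)u(t),\qquad 0\le t\le T, \]
where $A\in\R^{n\times n}$, the matrix $B$ has columns $b_1,\dots,b_m$, and $V(t)={\rm diag}(v(t))$. The initial state is random, with mean zero and covariance $X_0$. The schedule $v$ is fixed in advance, while $u$ may depend on the state. The cost depends on $v$ only through $w_i=v_i^2$, and equals
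\[ J(w)=\mathbb{E}\,\min_u\Big[\int_0^T \big(|Cx|^2+u^TRu\big)\,dt+x(T)^TGx(T)\Big]. \]
We write $Q=C^TC$. A measurable $w:[0,T]\to[0,1]^m$ is \emph{feasible} if $\int_0^T\sum_i w_i\le\alpha$. The \emph{relaxed problem} is to minimize $J$ over feasible schedules. The \emph{original problem} requires in addition that $w$ be binary, i.e., $w_i(t)\in\{0,1\}$.\footnote{The relaxation in \cite{IK,O} charges the budget for $v_i$ rather than $v_i^2$. It lies between our two problems, which have the same infimum. Since our relaxed optima exhaust the budget, the optima of that relaxation are exactly the binary optima. Our existence and nonexistence results therefore apply to it unchanged.} Schedules that agree almost everywhere are identified.

By duality, $J$ is also the weighted final error of a Kalman--Bucy filter whose sensors are switched on and off. Our results thus apply equally to sensor scheduling.

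\subsection{Previous work}
Our starting point is the following result of Olshevsky, which sharpened a theorem of Ikeda and Kashima \cite{IK}.

\begin{theorem}[\cite{O}]
Suppose $B$ has no zero columns and the objective is to maximize the trace of the controllability Gramian. Then an optimal binary schedule exists. It is obtained by cutting the functions $|e^{At}b_i|^2$ at a common level, and it can be chosen to switch finitely often.
\end{theorem}

For the linear-quadratic cost, threshold conditions of this kind go back to Athans \cite{Ath}; see \cite{TND} for a recent treatment. Now, however, the functions being cut depend on the schedule. They need not be analytic, and they may stay at the threshold over an interval. Le Ny, Feron and Dahleh \cite{LFD} showed that the relaxed value of an average-cost version is approached within $O(h)$ by switching with period $h$. General rounding methods also have error $O(h)$ on a grid of mesh $h$ \cite{SBD}. These results do not decide when the value is attained.

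Optimal controls with infinitely many switches were discovered by Fuller \cite{F}. It is classical that a singular arc of even order cannot, under a nondegeneracy condition, be joined to a bang arc by a simple jump \cite{KKM,MP}. Kupka \cite{K} and Zelikin and Borisov \cite{ZB} showed that chattering extremals are stable under perturbation. Boarotto and Sigalotti \cite{BS} bounded the complexity of the switching set for generic single-input time-optimal problems. To our knowledge, it has not been determined for which linear systems a globally optimal schedule can have singular arcs or chatter.

\subsection{Our contribution and the remainder of this paper}
We answer both questions by necessary and sufficient conditions on $(A,B,C)$, for systems in which $B$ has independent columns and every actuator influences $Cx$. For actuators of a common relative degree, we find the exact order of the loss from limiting the number of switches. We also determine the form of the optimum for the double integrator, where nonexistence and Zeno behavior turn out to be the rule.

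Section \ref{sec:st} states the results and Section \ref{sec:pf} proves them. A few facts with routine proofs are deferred to the appendix.

\section{Statement of the main results}\label{sec:st}

\subsection{Relative degree and Zeno schedules}
The \emph{relative degree} $r_i$ of actuator $i$ is the least $r\ge1$ with $CA^{r-1}b_i\ne0$. Our standing assumptions are that \emph{$B$ has independent columns and all $r_i$ are finite}. The second follows from the first when $(A,C)$ is observable.

By \emph{data} we mean a finite horizon $T>0$, a budget $\alpha\in(0,mT)$, and positive definite matrices $X_0,G,R$ with $R$ diagonal. The relaxed problem has an optimal solution for all data (Proposition \ref{p:cont}). We denote its value by $J^*$.

\begin{definition}
A schedule is \emph{piecewise analytic} if $[0,T]$ splits into finitely many closed intervals, on each of which it agrees a.e.\ with an analytic function. It is \emph{Zeno} if, for some $i$ and every $N$, there are $N$ disjoint open intervals, ordered from left to right, on which $w_i$ is alternately $0$ and $1$.
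\end{definition}

A piecewise analytic schedule is never Zeno.

\subsection{Statement of the main results}
The first theorem decides when the relaxation is exact.

\begin{theorem}\label{t:exact}
Consider the conditions
\begin{equation}\label{e:cond}
QAB=A^TQB,\qquad B^TQB\text{ is diagonal},\qquad A^2b_i=d_ib_i\text{ with }d_i\ge0\text{ for all }i.
\end{equation}
\begin{enumerate}
\item If \eqref{e:cond} holds, then for all data the original and relaxed problems have the same optimal solutions, and each actuator switches at most twice.
\item If \eqref{e:cond} fails, there are $T$, $R$ and a nonempty open set of triples $(X_0,G,\alpha)$ for which the original problem has no optimal solution.
\end{enumerate}
\end{theorem}

For instance, take a network in which every node can be actuated and is penalized, so that $B=C=I$. Then \eqref{e:cond} says that $A$ is symmetric and $A^2$ is diagonal.

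The second theorem decides when Zeno behavior can occur.

\begin{theorem}\label{t:zeno}
\begin{enumerate}
\item If $CB$ has no zero columns, then for all data the relaxed optimum is unique and piecewise analytic.
\item If $CB$ has a zero column, there are $T$, $R$ and a nonempty open set of triples $(X_0,G,\alpha)$ for which the relaxed optimum is unique and Zeno. There are also data for which the original problem has a unique optimal solution, and that solution is Zeno.
\end{enumerate}
\end{theorem}

Part (1) needs no genericity or transversality assumption. Several actuators may be fractional at once, and they may reach their bounds with any order of contact.

Next, let $J_N$ be the infimum of $J$ over feasible binary schedules with at most $N$ switches per actuator.

\begin{theorem}\label{t:rate}
Fix the data and let $r=\min_i r_i$. Then $J_N-J^*=O(N^{-2r})$. If all $r_i$ equal $r$ and the original problem has no optimal solution, then $J_N-J^*=\Theta(N^{-2r})$.
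\end{theorem}

\subsection{An example}
The data in the negative parts above are constructed for the purpose. The next result shows that the same phenomena arise without any tuning. Consider the double integrator
\[ \ddot Y=\sqrt{w(t)}\,u,\qquad J(w)=\mathbb{E}\inf_u\int_0^\infty (Y^2+u^2)\,dt,\qquad \int_0^\infty w\le\alpha . \]

\begin{theorem}\label{t:di}
For every $X_0\succ0$ and every $\alpha>0$, this problem has no optimal binary schedule. The relaxed optimum is unique, and there are $\tau\ge0$ and $t_0<\tau$ such that
\[ w(t)=\frac{10}{(t-t_0)^4}\qquad\text{for all } t>\tau . \]
On $[0,\tau)$ it is binary, with switching times that can accumulate only at $\tau$. They do accumulate there unless $(X_0,\alpha)$ belongs to a two-parameter family of measure zero.
\end{theorem}

In the dual problem, a target with white-noise acceleration is tracked from position measurements, and $t$ is the age of a measurement.

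\section{Proof of the main results}\label{sec:pf}

We absorb $R$ into $B$. Thus $R=I$, and choosing $R$ amounts to multiplying the columns of $B$ by arbitrary positive numbers. This affects neither \eqref{e:cond} nor the $r_i$. With $S=\sum_iw_ib_ib_i^T$, we have $J(w)={\rm Tr}(X_0P(0))$, where $P(t)\succ0$ solves
\[ -\dot P=A^TP+PA+Q-PSP,\qquad P(T)=G. \]
Factor $X_0=x_0x_0^T$. From now on $x(t)$ is the matrix solution of $\dot x=(A-SP)x$, $x(0)=x_0$. Put $p=Px$ and define the row vectors $z_i=b_i^Tp$. Then $(x,p)$ is the unique solution of
\begin{equation}\label{e:ham}
\dot x=Ax-\sum_iw_ib_iz_i,\qquad \dot p=-A^Tp-Qx,\qquad x(0)=x_0,\quad p(T)=Gx(T).
\end{equation}
Let
\[ X=xx^T,\qquad y=(P,X),\qquad f_i=|z_i|^2=b_i^TPXPb_i . \]
The pair $y$ solves a polynomial differential equation that is affine in $w$. If $X_0\succ0$ and $B$ has independent columns, the vectors $z_i(t)$ are independent for each $t$. Matrices carry the Frobenius inner product.

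The following five propositions are proved in the appendix. They allow $X_0$ to be semidefinite and $B$ to be arbitrary.

\begin{proposition}[Continuity]\label{p:cont}
Fix $T$. If the schedules converge weakly$^*$ and $A,B,C,X_0,G$ converge, then $y$ converges uniformly. So do $x$ and $p$ when $x_0$ is fixed. In particular, a relaxed optimum exists.
\end{proposition}

We say that $w$ obeys the \emph{threshold rule} at level $\lambda\ge0$ if $\int\sum_iw_i=\alpha$ and
\[ w_i=1\ \text{ where } f_i>\lambda,\qquad w_i=0\ \text{ where }f_i<\lambda . \]

\begin{proposition}[Optimality]\label{p:opt}
Let $\hat w$ be a second schedule, with trajectories $\hat x,\hat z_i$. Then
\begin{equation}\label{e:diff}
J(\hat w)-J(w)=\int_0^T\sum_i(w_i-\hat w_i)\ip{\hat z_i}{z_i}.
\end{equation}
If $w$ obeys the threshold rule, it is optimal, and $J(\hat w)-J(w)\ge\int|C(\hat x-x)|^2$ for all feasible $\hat w$. Conversely, if $w$ is optimal and all $f_i$ are positive, then $w$ obeys the rule at some level $\lambda>0$.
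\end{proposition}

\begin{proposition}[Uniqueness]\label{p:uni}
Let $w$ obey the threshold rule, and let $I$ be the set of $i$ for which $f_i$ takes the value $\lambda$. Suppose the actuators in $I$ have a common finite relative degree, and the vectors $z_i(t)$, $i\in I$, are independent for each $t$. Then $w$ is the only relaxed optimum.
\end{proposition}

\begin{proposition}[Derivatives]\label{p:der}
Suppose that actuator $i$, and every actuator that is ever used, has relative degree at least $r$. Then $z_i$ is bounded in $W^{2r,\infty}$, uniformly over such schedules. For $k<2r$, the derivative $f_i^{(k)}$ is a polynomial in $y,A,B,C$, and
\begin{equation}\label{e:der}
(-1)^{r+1}f_i^{(2r)}=h_i(y)+\sum_jM_{ij}(y)w_j,\qquad M_{ij}=2\ip{\ell_iz_i}{\ell_jz_j},\quad \ell_j=CA^{r-1}b_j,
\end{equation}
where $h_i$ and $M_{ij}$ are also such polynomials.
\end{proposition}

\begin{proposition}[Dead core]\label{p:core}
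Fix $r\ge1$, $c>0$ and a compact interval. There is $\delta>0$ such that every $\varphi\in W^{2r,\infty}$ with
\[ (-1)^r\varphi\,\varphi^{(2r)}\le-c|\varphi|\ \text{ a.e.},\qquad \|\varphi\|_{H^r}\le\delta \]
vanishes on the middle half of the interval.
\end{proposition}

\subsection{The price of finitely many switches}

\begin{proof}[Proof of Theorem \ref{t:rate}]
We use Markov's moment theorem \cite[Ch.~VII]{KN}: every $[0,1]$-valued function on an interval shares its first $k$ moments with a binary function that switches at most $k$ times.

Let $w$ be any feasible schedule. Split $[0,T]$ into $\lfloor N/(2r+1)\rfloor$ equal cells, and apply this with $k=2r$ to each $w_i$ on each cell. The result $\hat w$ is feasible and has at most $N$ switches per actuator. By Proposition \ref{p:der}, on each cell $\ip{\hat z_i}{z_i}$ is within $O(N^{-2r})$ of a polynomial of degree less than $2r$. Hence \eqref{e:diff} gives $J(\hat w)-J(w)=O(N^{-2r})$. In particular, the original and relaxed problems have the same infimum.

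Now let all $r_i$ equal $r$, and suppose there is no binary optimum. The relaxed optimum $w$ is unique by Proposition \ref{p:uni}. It stays a positive distance from $\{0,1\}^m$ on a compact set $E\subset(0,T)$ of measure $\mu>0$.

Suppose that, along a sequence $N\to\infty$, feasible binary schedules $\hat w$ with at most $N$ switches per actuator have $J(\hat w)-J^*=o(N^{-2r})$. By uniqueness and Proposition \ref{p:cont}, their trajectories converge uniformly to those of $w$. For $\Delta=C(\hat x-x)$, Proposition \ref{p:opt} and \eqref{e:ham} give
\[ \|\Delta\|_2=o(N^{-r}),\qquad \Delta^{(r)}=\sum_i(w_i-\hat w_i)\ell_iz_i+o(1). \]
Convolve $\Delta^{(r)}$ with a smooth mollifier of radius $\rho=\mu/(4mN)$. Moving the derivatives onto the mollifier shows that the result tends to $0$ in $L^2(E)$.

On the other hand, a subset of $E$ of measure at least $\mu/2$ is farther than $\rho$ from all switches. On that subset the convolution equals $\sum_i(w_i-\hat w_i)\ell_iz_i$, up to an error that is $o(1)$ in $L^2$. This sum is bounded away from zero on $E$, because the matrices $\ell_iz_i$ are independent. We have a contradiction.
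\end{proof}

\subsection{Relative degree one}
Our induction will replace the cube $[0,1]^m$ by its faces and projections, so we work with a general polytope $K$. The face \emph{exposed} by a vector $\varphi$ is the set of maximizers of $\ip{\varphi}{\cdot}$ on $K$. For a face $\Phi$, let $L_\Phi$ be the orthogonal complement of its direction space. If $\varphi(t)$ is in $W^{2,\infty}$, then
\begin{equation}\label{e:face}
\varphi(t),\ \ddot\varphi(t)\in L_\Phi\quad\text{for a.e.\ $t$ at which $\varphi(t)$ exposes $\Phi$},
\end{equation}
because the derivative of a Lipschitz function vanishes a.e.\ on its zero set.

The energy in the next proof is a one-dimensional form of Weiss's monotone quantity for the obstacle problem \cite{W}.

\begin{lemma}\label{l:blow}
Let $H\succ0$, let $\theta$ be a vector and let $k\ge0$. Suppose $\varphi\in W^{2,\infty}$ satisfies $\varphi(0)=\dot\varphi(0)=0$ and
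\[ H\ddot\varphi=t^k\big(\omega(t)-\theta+O(t)\big)\qquad\text{as }t\downarrow0, \]
where $\omega(t)$ maximizes $\ip{\varphi(t)}{\cdot}$ on $K$. Then either $\varphi(t)/t^{k+2}$ has a nonzero limit, or $\theta\in K$ and $\theta$ maximizes $\ip{\varphi(t)}{\cdot}$ on $K$ for all small $t$.
\end{lemma}

\begin{proof}
Translate $K$ so that $\theta=0$, and let $U$ be its support function. Put $\gamma=k+2$ and $\eta(s)=e^{-\gamma s}\varphi(e^s)$. As $s\to-\infty$, the functions $\eta,\eta',\eta''$ are bounded, and
\[ H\big(\eta''+(2\gamma-1)\eta'+\gamma(\gamma-1)\eta\big)=\omega+O(e^s),\qquad \omega\in\partial U(\eta). \]
The bounded quantity $\frac12\ip{H\eta'}{\eta'}+\frac12\gamma(\gamma-1)\ip{H\eta}{\eta}-U(\eta)$ has derivative $-(2\gamma-1)\ip{H\eta'}{\eta'}+O(e^s)$. So $\eta'\in L^2$, and hence $\eta'\to0$. Averaging the equation over unit intervals shows that every limit point $\eta_*$ satisfies
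\[ \gamma(\gamma-1)H\eta_*\in\partial U(\eta_*). \]
If two solutions of this inclusion expose the same face $\Phi$, their difference $d$ has $d\in L_\Phi$ and $Hd\perp L_\Phi$, so $d=0$. The limit set is therefore finite. It is also connected, so $\eta$ converges.

Suppose the limit is $0$. Then $0\in\partial U(0)=K$, so $g=U(\varphi)\ge0$. We must show that $g$ vanishes near $0$. A face $\Phi$ projects to a single point $\pi_\Phi$ of $L_\Phi$. Let $H_\Phi$ be the compression of $H$ to $L_\Phi$. By \eqref{e:face}, at almost every time when $\varphi$ exposes $\Phi$,
\[ g=\ip{\pi_\Phi}{\varphi},\qquad \ip{\pi_\Phi}{\ddot\varphi}=t^k\big(\ip{\pi_\Phi}{H_\Phi^{-1}\pi_\Phi}+O(t)\big). \]
Where $g>0$ we have $\pi_\Phi\neq0$, so the last expression is at least $ct^k$ for small $t$.

Being a maximum of finitely many $W^{2,\infty}$ functions, $g$ is semiconvex, so the singular part of $\ddot g$ is nonnegative. Thus $\ddot g\ge ct^k$ in the sense of distributions on $\{g>0\}\cap(0,\epsilon)$. On each component of this set, $g$ is convex and starts from $0$, so it increases. Hence there is at most one component, and it has the form $(t_1,\epsilon)$. If $t_1=0$, then $g\ge c't^{k+2}$, contradicting $\eta\to0$.
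\end{proof}

\begin{lemma}\label{l:analytic}
Let $K\subset\R^m$ be a polytope with nonempty interior. Suppose that $y$ is Lipschitz, $\varphi\in W^{2,\infty}$, and a.e.\ on $[0,T]$
\[ \dot y=F(y)+F_1(y)w,\qquad \ddot\varphi=h(y)+M(y)w,\qquad w(t)\text{ maximizes }\ip{\varphi(t)}{\cdot}\text{ on }K. \]
If $F,F_1,h,M$ are analytic near the trajectory and $M$ is symmetric positive definite, then $w$ is piecewise analytic.
\end{lemma}

\begin{proof}
By time translation, time reversal and compactness, it suffices to show that $y$ and $w$ are analytic on some $[0,\epsilon]$. We induct on $m$. For $m=0$, $y$ solves an analytic differential equation. The dimension can be lowered in two situations.

(a) \emph{For some $j$, $\varphi/t^j$ has a nonzero limit.} Then, for small $t$, $w$ lies in the proper face exposed by this limit. Replace $K$ by that face and project $\varphi$ onto its direction space. The new $M$ is a compression of the old one.

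(b) \emph{For some unit vector $e$, $\ip{e}{\varphi}=0$ for all small $t$.} Write $w=w'+se$ with $w'\perp e$. The equation $\ip{e}{\ddot\varphi}=0$ expresses $s$ as a function that is analytic in $y$ and affine in $w'$. Substituting gives a system of the same form on $e^\perp$. Its polytope is the projection of $K$, and its matrix is a Schur complement of $M$.

By (a), we may assume $\varphi(0)=\dot\varphi(0)=0$. Put $H=M^{-1}$ and $\vartheta=-M^{-1}h$, so that
\begin{equation}\label{e:H}
H(y)\ddot\varphi=w-\vartheta(y).
\end{equation}
Apply Lemma \ref{l:blow} with $k=0$ and $\theta=\vartheta(y(0))$. Unless (a) holds, $\theta$ lies in the face exposed by $\varphi(t)$ for all small $t$. Translate $K$ so that $\theta=0$. Then $w$ and $0$ both lie in the exposed face, so $\ip{w}{\varphi}=\ip{w}{\ddot\varphi}=0$ a.e., by \eqref{e:face}. Pairing \eqref{e:H} with $\ddot\varphi$ now gives
\[ |\ddot\varphi|+|w|\lesssim|\vartheta(y)|. \]

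Let $\bar y$ be the analytic solution of $\dot{\bar y}=F(\bar y)$, $\bar y(0)=y(0)$. By Gronwall's inequality, $|y-\bar y|(t)\lesssim\int_0^t|\vartheta(\bar y)|$. If $\vartheta(\bar y)\equiv0$, then $y=\bar y$ and $w=0$, and we are done. Otherwise $\vartheta(\bar y)=\theta't^k+O(t^{k+1})$ with $\theta'\ne0$, and $\vartheta(y)$ has the same expansion.

Thus $\omega=w/t^k$ is bounded. It lies in the cone generated by $K$, hence in a fixed dilate $K'$ of $K$. It maximizes $\ip{\varphi}{\cdot}$ on $K'$, the maximum being $0$. Apply Lemma \ref{l:blow} to $K'$, $\theta'$ and $H(y(0))$. Either (a) holds, or $\ip{\theta'}{\varphi}=0$ for small $t$, which is (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:zeno}(1)]
Uniqueness follows from Propositions \ref{p:opt} and \ref{p:uni}. In \eqref{e:der} with $r=1$, the matrix $M/2$ is the Gram matrix of the independent matrices $Cb_iz_i$. So Lemma \ref{l:analytic} applies with $K=[0,1]^m$ and $\varphi_i=f_i-\lambda$.
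\end{proof}

\subsection{Fractional arcs that survive perturbation}
In the next definition, $X_0$ may be singular and $B$ may have zero columns. A problem is a \emph{model} if $r=r_1$ is finite and some schedule $\bar w$ obeys the threshold rule at a level $\bar\lambda>0$, with the following properties:
\begin{itemize}
\item $f_1\equiv\bar\lambda$, and $\bar w_1$ is continuous with values in $(0,1)$;
\item for $j\ne1$, the function $f_j$ never equals $\bar\lambda$, so that $\bar w_j$ is constant;
\item if $r\ge2$, then $\bar w_j=0$ for $j\neq1$.
\end{itemize}

\begin{lemma}\label{l:stable}
Consider the problems that satisfy our standing assumptions and have the same $T$ and $r_1$ as a given model. For all those whose $(A,B,C,X_0,G,\alpha)$ is close enough to the model's, the relaxed optimum $w$ is unique, and $w_j=\bar w_j$ for $j\ne1$. The function $\varphi=f_1-\lambda$ depends continuously on the problem, vanishes on $[T/4,3T/4]$, and satisfies
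\begin{equation}\label{e:sigma}
(-1)^{r+1}\varphi^{(2r)}=M_{11}(y)\big(w_1-\sigma(y)\big),\qquad M_{11}\ge c,\quad c\le\sigma(y)\le1-c,
\end{equation}
with $\sigma$ rational and $c>0$. In particular, the original problem has no optimal solution.
\end{lemma}

\begin{proof}
Take problems converging to the model, with optima $w^k$ and levels $\lambda^k$. Along a subsequence, $w^k$ converges weakly$^*$ and $\lambda^k$ converges. The threshold rule passes to the limit by Proposition \ref{p:cont}. The limit schedule is therefore optimal for the model, and equals $\bar w$ by Proposition \ref{p:uni}. Since $\bar w_1$ is fractional, the limit level is $\bar\lambda$.

Hence, near the model, $f_j$ avoids $\lambda$ and $w_j=\bar w_j$ for $j\ne1$. Uniqueness follows from Proposition \ref{p:uni}. Equation \eqref{e:der} takes the form \eqref{e:sigma}, and the bounds there hold because $\sigma(y)=\bar w_1$ along the model. Together with the threshold rule, they give
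\begin{equation}\label{e:sign}
(-1)^r\varphi\,\varphi^{(2r)}\le-c^2|\varphi|.
\end{equation}
By Proposition \ref{p:der}, $\varphi$ is small in $C^{2r-1}$. Proposition \ref{p:core} then gives $\varphi=0$ on $[T/4,3T/4]$, where consequently $w_1=\sigma(y)\in(0,1)$.

Since the two problems have the same infimum, there is no binary optimum. Continuity of $\varphi$ follows by repeating the first paragraph at any problem in the neighborhood.
\end{proof}

On short time scales, an actuator of relative degree $r$ drives a chain of $r$ integrators. We now exhibit a model for that chain. The ansatz is related to the logarithmic spirals of the two-input Fuller problem \cite{ZB}.

\begin{lemma}\label{l:chain}
If $r=r_1\ge2$, there are $T$, $R$ and a nonempty open set $\mathcal O$ of triples $(X_0,G,\alpha)$ on which the conclusions of Lemma \ref{l:stable} hold.
\end{lemma}

\begin{proof}
As $\omega$ runs over $(0,\infty)$, the argument of $\prod_{k=0}^{2r-1}(k-\mathrm i\omega)$ decreases from $-\pi/2$ to $-r\pi$. Since $r\ge2$, it equals $-(r-1)\pi$ for some $\omega$. For that $\omega$, the row vector $z(t)=(\cos(\omega\log t),\sin(\omega\log t))$ satisfies
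\[ (-1)^rz^{(2r)}=-\kappa\,\bar w_1z,\qquad \bar w_1=\tfrac12t^{-2r}, \]
for some $\kappa>0$.

Index the coordinates from $0$. Let $\bar Ae_j=e_{j+1}$ for $j<r-1$, and $\bar Ae_j=0$ otherwise. Let $\bar C=(\ell_1/|\ell_1|)e_{r-1}^T$ and $\bar B=(\sqrt\kappa\,e_0,0,\dots,0)$. The $n\times2$ matrices with rows
\[ p_j=(-1)^jz^{(j)}/\sqrt\kappa,\qquad x_j=(-1)^rz^{(2r-1-j)}/\sqrt\kappa\qquad(j<r), \]
and all other rows zero, solve the differential equations in \eqref{e:ham}, with $z_1=z$. Since $x^Tp\to0$ at infinity,
\[ x^Tp(t)=\int_t^\infty\big(x^T\bar C^T\bar Cx+\bar w_1z^Tz\big), \]
which is symmetric and positive definite. Evaluating at $t=2$, set
\[ G=p(x^Tp)^{-1}p^T+I-x(x^Tx)^{-1}x^T. \]
Then $G\succ0$ and $Gx(2)=p(2)$. With $X_0=x(1)x(1)^T$ and $\alpha=\int_1^2\bar w_1$, we have a model on $[1,2]$ with $\bar\lambda=1$.

Now return to the given system. The vectors $b_1,\dots,A^{r-1}b_1$ are independent; complete them to a basis by vectors $g_l$. Use $T$ as the unit of time, and use the basis
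\[ T^jA^jb_1\quad(j<r),\qquad T^{r-1/2}g_l . \]
In this basis, $TA\to\bar A$ and $C/(T^{r-1}|\ell_1|)\to\bar C$ as $T\to0$. The factor in $C$ is absorbed by scaling the whole cost. By choosing $R$, we make the first column of $B$ equal to $\sqrt\kappa\,e_0$ and the others as small as we wish. Lemma \ref{l:stable} then applies to all triples near the model's with $X_0\succ0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
Differentiating \eqref{e:ham} gives $\dot z_i=-(Ab_i)^Tp-(Qb_i)^Tx$ and
\begin{equation}\label{e:zdd}
\ddot z_i=(A^2b_i)^Tp+\big((QA-A^TQ)b_i\big)^Tx+\sum_jw_j(b_i^TQb_j)z_j .
\end{equation}

Suppose \eqref{e:cond} holds. Then $Qb_i\ne0$, since otherwise $QA^kb_i=0$ for all $k$. Moreover
\[ \tfrac12\ddot f_i=|\dot z_i|^2+(d_i+w_i\,b_i^TQb_i)f_i\ge0 . \]
Almost everywhere on $\{f_i=\lambda\}$ we have $\ddot f_i=0$, which forces $w_i=0$. So for every relaxed optimum, $w_i$ is the indicator of $\{f_i>\lambda\}$, and $f_i$ is convex. This proves (1).

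For (2), Lemma \ref{l:chain} lets us assume that all $r_i=1$. By Lemma \ref{l:stable}, it suffices to choose data that make the system a model. Write $b=b_1$, $q=Qb$ and $k=(QA-A^TQ)b$. After relabeling the actuators, one of the following holds:
\begin{itemize}
\item[(i)] $k\ne0$;
\item[(ii)] $k=0$, and $A^2b$ is not a nonnegative multiple of $b$;
\item[(iii)] $k=0$, $A^2b$ is a multiple of $b$, and $q^Tb_2\ne0$.
\end{itemize}
Set $w_j=0$ for $j\ne1$, except that $w_2=1$ in case (iii). Use the coordinates $\Pi=P^{-1}$ and $Z=PXP$, and put
\[ \xi=Ab+\Pi q,\qquad \xi'=A^2b+\Pi k+\sum_{j\ne1}w_j(q^Tb_j)b_j . \]
By \eqref{e:zdd},
\[ \dot f_1=-2b^TZ\xi,\qquad \tfrac12\ddot f_1=\Gamma+w_1(q^Tb)f_1,\qquad \Gamma=\xi^TZ\xi+b^TZ\xi'. \]

We first find $\Pi\succ0$ and a vector $\zeta$ with
\[ \zeta^Tb=1,\qquad\zeta^T\xi=0,\qquad\zeta^T\xi'<0 . \]
Recall that if two vectors have positive inner product, then some positive definite matrix maps one to the other.

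In case (i), $k^Tb=0<q^Tb$, so $q$ and $k$ are independent. Take $\zeta=q/(q^Tb)-k$. Choose a vector $a$ with $q^Ta=-\zeta^TAb$ and with $k^Ta$ large and negative. Then $\zeta^Ta>0$, and any $\Pi\succ0$ with $\Pi\zeta=a$ works.

In cases (ii) and (iii), $n\ge2$, and $\xi'$ does not depend on $\Pi$ and is not a nonnegative multiple of $b$. So there is $\zeta$, not parallel to $q$, with $\zeta^Tb=1$ and $\zeta^T\xi'<0$. Choose a nonzero $\xi\perp\zeta$ with $q^T(\xi-Ab)>0$, and then $\Pi\succ0$ with $\Pi q=\xi-Ab$.

Let $E$ be the orthogonal projection onto $b^\perp$, and take $Z=\zeta\zeta^T+\epsilon E\succ0$. Then $f_1=1$, $\dot f_1=0$, and $\Gamma=\zeta^T\xi'+\epsilon|E\xi|^2$ is negative for small $\epsilon$. Multiply $b$ by $s$, where $s^2=2|\Gamma|/(q^Tb)$. After this scaling $f_1=s^2$, and the value $w_1=\sigma(y)$ that makes $\ddot f_1=0$ is $1/2$.

In case (iii) we also need $f_2>f_1$. There $E\xi\ne0$, so before scaling we may increase $\epsilon$ until the negative number $\Gamma$ is as close to $0$ as we like. This gives $s^2<\epsilon|Eb_2|^2\le f_2$. In all cases, shrink the unused columns so that their $f_j$ are less than $f_1$.

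Finally, run the equation for $y$ from this point, with $w_1=\sigma(y)$, for a short time $T$. Then $f_1$ is constant and the strict inequalities persist. Taking $X_0=X(0)$, $G=P(T)$ and $\alpha=\int\sum_iw_i$ gives a model.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:zeno}(2)]
Relabel so that $r=r_1\ge2$, and take a triple in the set $\mathcal O$ of Lemma \ref{l:chain}. Let $[\tau_1,\tau_2]$ be the largest interval around $T/2$ on which $\varphi=0$.

Suppose $\varphi$ changes sign only finitely often. We use the classical junction argument \cite{KKM,MP}. If $\tau_2<T$, then, say, $\varphi\ge0$ just to the right of $\tau_2$. There $(-1)^{r+1}\varphi^{(2r)}\ge0$ a.e.\ by \eqref{e:sign}, and all lower derivatives vanish at $\tau_2$. For even $r$, Taylor's formula gives $\varphi\le0$, contradicting maximality. For odd $r$, all the lower derivatives are nondecreasing as long as $\varphi\ge0$, so $\varphi>0$ on $(\tau_2,T]$. The same reasoning applies at $\tau_1$. Hence $\varphi$ changes sign at most once, and $w_1$ consists of the arc $w_1=\sigma(y)$ with a constant arc, possibly empty, on each side.

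We now count parameters. The space of pairs $y$ has dimension $D=n(n+1)$, and $y(T/2)$ lies in
\[ \Sigma=\{y:\ P,X\succ0,\ \ \dot f_1=f_1^{(2r-1)}=0\}. \]
This is a submanifold of codimension two. Indeed, $\dot f_1=-2b_1^TPXPAb_1$ is a nonzero linear function of $X$. Along the vector field that multiplies $w_1$, the derivative of $\dot f_1$ is zero, while that of $f_1^{(2r-1)}$ is $\pm M_{11}\ne0$.

The triple $(X(0),P(T),\int w_1)$ is given by one of four smooth functions of $(y(T/2),\tau_1,\tau_2)$, which ranges over a manifold of dimension $D$. But $\mathcal O$ has dimension $D+1$. So for almost every triple in $\mathcal O$, the function $\varphi$ changes sign infinitely often, and $w$ is Zeno. We saw that infinitely many sign changes occur as soon as two do, and this is an open condition.

For the last assertion, take such a triple. Say the sign changes are infinite in number on $[0,\tau_1]$. At a nonisolated zero $t_1<\tau_1$, all derivatives of $\varphi$ of order less than $2r$ would vanish. Integrating \eqref{e:sign} by parts over $[t_1,\tau_1]$ would then give $\varphi=0$ there, contradicting maximality. So $w$ is binary on $[0,\tau_1]$.

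Its restriction obeys the threshold rule for the horizon $\tau_1$, the terminal weight $P(\tau_1)$ and the budget $\int_0^{\tau_1}w_1$. By Proposition \ref{p:uni}, it is the only optimum for these data. The interval $[\tau_2,T]$ is treated likewise, with initial covariance $X(\tau_2)$.
\end{proof}

\subsection{The double integrator}

\begin{proof}[Proof of Theorem \ref{t:di}]
Choose independent $Y_0,Y_1\in\R^2$ with Gram matrix $X_0$. Then $J(w)$ is the optimal cost of the $\R^2$-valued problem with $Y(0)=Y_0$ and $Y'(0)=Y_1$. In this proof, primes denote time derivatives.

\smallskip
\emph{Step 1: the relaxed optimum.} For $z\in H^2_{\rm loc}([0,\infty);\R^2)$ and $\lambda\ge0$, let
\[ \mathcal D(z,\lambda)=\int_0^\infty\big(|z''|^2+(|z|^2-\lambda)_+\big)+\lambda\alpha,\qquad \Lambda(z)=Y_1\cdot z(0)-Y_0\cdot z'(0). \]
The functional $\mathcal D$ controls $\lambda$ and $\|z\|^2_{H^2(t,t+1)}$, uniformly in $t$. So $\mathcal D-2\Lambda$ has a minimizer, and its $z$ is bounded. The Euler--Lagrange inclusion reads
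\[ z''''=-wz,\qquad z''(0)=Y_0,\quad z'''(0)=Y_1, \]
where $w\in[0,1]$ equals $1$ if $|z|^2>\lambda$ and $0$ if $|z|^2<\lambda$.

If $\lambda=0$, then $z$ is analytic and nonzero a.e., so the right derivative of $\mathcal D$ in $\lambda$ is $-\infty$. Thus $\lambda>0$, and we scale $X_0$ so that $\lambda=1$. Since $z$ and $z''''$ are bounded and $z''\in L^2$, interpolation gives $z',z'',z'''\to0$ at infinity. Define $\nu\ge0$ by
\begin{equation}\label{e:nu}
\nu(t)^3=\int_t^\infty\big(|z''|^2+w|z|^2\big)=z\cdot z'''-z'\cdot z''=\big(z\cdot z''-|z'|^2\big)' .
\end{equation}
Varying $s$ in $(sz,s^2\lambda)$ gives $\mathcal D=\Lambda=\nu(0)^3$. This says that $\int w=\alpha$.

For a feasible $\hat w$ and a trajectory of finite cost, integration by parts gives
\[ \int\big(|Y|^2+|u|^2\big)=2\Lambda-\int|z''|^2-\int\hat w|z|^2+\int\big(|Y-z''|^2+|u+\sqrt{\hat w}\,z|^2\big). \]
We have $\int\hat w|z|^2\le\int w|z|^2$, and for $\hat w=w$ the last integral can be made zero. So $w$ is optimal. If $\hat w$ is also optimal, then $\hat w=0$ where $|z|<1$, and a minimizing sequence of trajectories gives $z''''=-\hat wz$. Hence $\hat w=w$.

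Binary schedules have the same infimum. To see this, use $(1-\epsilon/\alpha)w$ on $[0,L]$ and follow $Y=z''$. Then switch on for time $\epsilon$ and steer to the origin. The total cost is at most $J(w)/(1-\epsilon/\alpha)+o(1)$ as $L\to\infty$. The part on $[0,L]$ can be rounded as in the proof of Theorem \ref{t:rate}, with the steering cost as terminal weight.

\smallskip
\emph{Step 2: identities and estimates.} Put $\varphi=|z|^2-1$. The following two expressions have zero derivative, and their behavior at infinity shows that they vanish:
\begin{equation}\label{e:cons}
|z''|^2-2z'\cdot z'''-\varphi_+=0,\qquad \det(z,z''')-\det(z',z'')=0 .
\end{equation}
The first yields
\begin{equation}\label{e:phi4}
\varphi''''=10|z''|^2-2w-6\varphi_+ .
\end{equation}
Since $|z|\ge1$ wherever $w>0$, we have $\int_t^\infty w\le\nu^3$ and $|z'''|\le\nu^3$. Hence $|z''|^3\le3\int_t^\infty|z''|^2|z'''|\le3\nu^6$. Landau's inequality then gives $|z'|\lesssim\nu$.

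Let $\Omega=\det(z,z')$. We claim that
\begin{equation}\label{e:Om}
0<|\Omega|\lesssim\nu,\qquad |\Omega'|\le3\nu|\Omega| .
\end{equation}
The identity in \eqref{e:nu} holds for each scalar function $\zeta=a\cdot z$. If $\Omega(0)=0$, take $a\neq0$ orthogonal to $z(0)$ and $z'(0)$. Then $\zeta''\equiv0$, so $a$ is orthogonal to $Y_0$ and $Y_1$, which is impossible.

Next fix $t$ and take $\zeta(s)=\det(z(t),z(s))$. Then $\mathcal E:=\int_t^\infty(\zeta''^2+w\zeta^2)=-\Omega(t)\Omega'(t)$. By Cauchy--Schwarz, $|\zeta'''|\le(\nu(t)^3\mathcal E)^{1/2}$ on $[t,\infty)$. Therefore
\[ |\Omega'(t)|^3=|\zeta''(t)|^3\le3\int_t^\infty\zeta''^2|\zeta'''|\le3\nu(t)^{3/2}|\Omega(t)\Omega'(t)|^{3/2}. \]
This gives the second part of \eqref{e:Om}, and so $\Omega$ never vanishes. In particular, neither $z'$ nor $\nu$ vanishes.

\smallskip
\emph{Step 3: entry into the final arc.} Call $t_1$ an \emph{entry time} if $\varphi(t_1)=\varphi'(t_1)=0$ and $10|z'(t_1)|^4\le1$. Identify $\R^2$ with $\mathbb C$, and put $t_0=t_1-1/|z'(t_1)|$. For one choice of sign,
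\[ \bar z(t)=z(t_1)\Big(\frac{t-t_0}{t_1-t_0}\Big)^{\pm\mathrm i} \]
has the same value and derivative as $z$ at $t_1$. It satisfies $|\bar z|=1$ and $\bar z''''=-\bar w\bar z$, where $\bar w=10/(t-t_0)^4\le1$ for $t\ge t_1$. The subdifferential of $(|z|^2-1)_+$ is monotone, so
\[ \int_{t_1}^\infty|z''-\bar z''|^2=-\int_{t_1}^\infty(z-\bar z)\cdot(wz-\bar w\bar z)\le0 . \]
Thus $z=\bar z$ and $w=\bar w$ after an entry time.

\smallskip
\emph{Step 4: an entry time exists.} Suppose not. As $z'\to0$, all sufficiently large zeros of $\varphi$ are simple. The function $\varphi$ is not eventually positive, since $\int w<\infty$. It is not eventually negative either, since $z$ would then be a bounded cubic, hence constant. So at large times, infinitely many pulses ($\varphi>0$) alternate with gaps ($\varphi<0$).

Let $a$ be the start of a late pulse, and write $\nu_a=\nu(a)$. The pulse has length at most $\nu_a^3$, and $|\varphi''|\lesssim\nu_a^2$ on it. By Rolle's theorem, $|\varphi'(a)|\lesssim\nu_a^5$. By \eqref{e:phi4}, $\varphi\varphi''''\le0$ at large times. Integrating by parts gives
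\[ \int_a^\infty\varphi''^2\le-\varphi'(a)\varphi''(a)\lesssim\nu_a^7 . \]
Set $\tilde z(s)=z(a+s/\nu_a)$ and $\tilde\varphi=|\tilde z|^2-1$ for $s\in[0,1]$. As $a\to\infty$, the functions $\tilde z$ are bounded in $C^3$, and $\tilde\varphi\to0$ in $H^2$. Every $C^2$ limit of $\tilde z$ therefore takes values in the unit circle.

Suppose such a limit is not constant. Then its second derivative is nonzero on some closed subinterval. Along the corresponding subsequence,
\[ \tilde\varphi''''=10|\tilde z''|^2-\nu_a^{-4}(2w+6\varphi_+) \]
gives $\tilde\varphi\tilde\varphi''''\le-c|\tilde\varphi|$ on that subinterval. By Proposition \ref{p:core}, $\varphi$ vanishes on an interval, although its zeros are simple. So every limit is constant, and $\tilde z',\tilde z''\to0$ uniformly. As $\nu$ is nonincreasing, \eqref{e:nu} gives
\[ \frac{\nu(a+1/\nu_a)^3}{\nu_a^3}\le\Big[\tilde z\cdot\tilde z''-|\tilde z'|^2\Big]_0^1\longrightarrow0 . \]

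Let $a^+$ be the start of the first pulse that begins after $a+1/\nu_a$. Then $\nu(a^+)=o(\nu_a)$. The interval $[a+1/\nu_a,a^+]$ meets at most one pulse and one gap. On a gap of length $L$, the function $z$ is a cubic bounded by $1$, so \eqref{e:nu} gives $\nu\lesssim1/L$. Hence $\int_a^{a^+}\nu\lesssim1$, and \eqref{e:Om} gives $|\Omega(a^+)|\gtrsim|\Omega(a)|$. For all large $a$, the ratio $|\Omega|/\nu$ therefore at least doubles from $a$ to $a^+$. Iterating contradicts \eqref{e:Om}.

Let $\tau$ be the first entry time. We have proved the formula for $w$ after $\tau$. By Step 1, there is no binary optimum.

\smallskip
\emph{Step 5: the schedule before $\tau$.} Suppose $\varphi$ and its first three derivatives vanish at some $t_1<\tau$. Rotate so that $z=(1,0)$ and $z'=(0,\omega)$ there. The first component of $z''$ is then $-\omega^2$, and \eqref{e:cons} gives $|z''|^2=2\omega^4$. Since $t_1$ is not an entry time, $10\omega^4>1$. By \eqref{e:phi4}, $\varphi''''>0$ near $t_1$, so $\varphi>0$ on both sides of $t_1$.

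It follows that all zeros of $\varphi$ in $[0,\tau)$ are isolated, so $w$ is binary there. It also follows that the sign of $\varphi$ just before any $t_1\in(0,\tau)$ is determined by $(z,z',z'',z''')(t_1)$.

Suppose $\tau>0$ and $w(\tau+)=5|z''(\tau)|^2<1$. Then $\varphi\varphi''''\le0$ near $\tau$. Taylor's formula at $\tau$ shows that $\varphi$ cannot have a constant strict sign just before $\tau$. So the switches accumulate at $\tau$.

The remaining cases are $\tau=0$ and $w(\tau+)=1$. In the second case $10|z''|^2-2\ge c(\tau-t)$ just before $\tau$, because $|z''|^2$ has negative derivative at $\tau$. As $\varphi=O((\tau-t)^4)$, equation \eqref{e:phi4} gives $\varphi>0$ there. The backward continuation of $z$ from $\tau$ is thus unique.

So in both cases, up to time shifts and orthogonal maps, $z$ is a tail of one fixed trajectory $z_*$, with schedule $w_*$. Undoing the normalization of $\lambda$, the exceptional pairs have the form
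\[ X_0=\lambda\,{\rm Gram}\big(z_*''(s),z_*'''(s)\big),\qquad\alpha=\int_s^\infty w_* . \]
This is a locally Lipschitz family with two parameters in a space of dimension four, so it has measure zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ath} M. Athans, On the determination of optimal costly measurement strategies for linear stochastic systems, \emph{Automatica} 8 (1972).

\bibitem{Be} F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$, \emph{Comm. Partial Differential Equations} 9 (1984).

\bibitem{BS} F. Boarotto and M. Sigalotti, Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities, arXiv:1705.10055.

\bibitem{F} A. T. Fuller, Relay control systems optimized for various performance criteria, \emph{Proc. First IFAC Congress}, Moscow, 1960.

\bibitem{IK} T. Ikeda and K. Kashima, Sparsity-constrained controllability maximization with application to time-varying control node selection, \emph{IEEE Control Systems Letters} 2 (2018).

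\bibitem{KKM} H. J. Kelley, R. E. Kopp and H. G. Moyer, Singular extremals, in \emph{Topics in Optimization}, Academic Press, 1967.

\bibitem{KN} M. G. Krein and A. A. Nudelman, \emph{The Markov Moment Problem and Extremal Problems}, AMS, 1977.

\bibitem{K} I. Kupka, The ubiquity of Fuller's phenomenon, in \emph{Nonlinear Controllability and Optimal Control}, Dekker, 1990.

\bibitem{LFD} J. Le Ny, E. Feron and M. A. Dahleh, Scheduling Kalman filters in continuous time, arXiv:0810.5148.

\bibitem{LL} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed., AMS, 2001.

\bibitem{MP} J. P. McDanell and W. F. Powers, Necessary conditions for joining optimal singular and nonsingular subarcs, \emph{SIAM J. Control} 9 (1971).

\bibitem{O} A. Olshevsky, On a relaxation of time-varying actuator placement, arXiv:1912.09454.

\bibitem{SBD} S. Sager, H. G. Bock and M. Diehl, The integer approximation error in mixed-integer optimal control, \emph{Math. Programming} 133 (2012).

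\bibitem{TND} D. Tran, T. Ngo and T. Das, Cost of sensing in optimal control: basic formulations, examples, and applications, arXiv:2607.08119.

\bibitem{W} G. S. Weiss, A homogeneity improvement approach to the obstacle problem, \emph{Invent. Math.} 138 (1999).

\bibitem{ZB} M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.

\end{thebibliography}

\section{Appendix}

Here we prove the five propositions from the start of Section \ref{sec:pf}. The first four are routine linear-quadratic computations. The last uses the energy method for compactness of supports, as in Bernis \cite{Be}.

\begin{proof}[Proof of Proposition \ref{p:cont}]
The matrix $P$ lies between $0$ and its value for $w=0$. So $P,X,x,p$ are uniformly bounded and uniformly Lipschitz. Their equations are affine in $w$. Hence every uniform limit solves the limiting equations, whose solution is unique. Existence of an optimum follows because the feasible set is weakly$^*$ compact.
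\end{proof}

\begin{proof}[Proof of Proposition \ref{p:opt}]
The function $\ip{\hat p}{x}-\ip{p}{\hat x}$ equals $J(\hat w)-J(w)$ at $0$ and vanishes at $T$. Its derivative is $\sum_i(\hat w_i-w_i)\ip{\hat z_i}{z_i}$. This gives \eqref{e:diff}.

Write $\delta x=\hat x-x$, and similarly for the other variables. Integrating the derivative of $\ip{\delta p}{\delta x}$ gives
\[ -\int\sum_i\delta w_i\ip{\delta z_i}{z_i}=\ip{G\delta x(T)}{\delta x(T)}+\int\Big(|C\delta x|^2+\sum_i\hat w_i|\delta z_i|^2\Big). \]
If $w$ obeys the threshold rule and $\hat w$ is feasible, it follows that
\begin{equation}\label{e:gap}
J(\hat w)-J(w)\ge\int\sum_i|\delta w_i|\,|f_i-\lambda|+\ip{G\delta x(T)}{\delta x(T)}+\int|C\delta x|^2 .
\end{equation}

Conversely, let $w$ be optimal. Apply \eqref{e:diff} to $w+\epsilon(\hat w-w)$ and let $\epsilon\to0$. This shows that $w$ maximizes $\int\sum_i\hat w_if_i$ over feasible $\hat w$. If the $f_i$ are positive, a maximizer exhausts the budget and fills the largest values of the $f_i$ first, by the bathtub principle \cite[Theorem 1.14]{LL}. That is the threshold rule.
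\end{proof}

\begin{proof}[Proof of Proposition \ref{p:uni}]
Let $\hat w$ be optimal. By \eqref{e:gap}, we have $\delta w_j=0$ for $j\notin I$, $C\delta x\equiv0$ and $\delta x(T)=0$. Then \eqref{e:ham} gives $\delta p\equiv0$, and so
\[ \delta\dot x=A\delta x-\sum_{i\in I}\delta w_i\,b_iz_i . \]
Let $r$ be the common relative degree. Differentiating $C\delta x=0$ a total of $r$ times yields $CA^r\delta x=\sum_{i\in I}\delta w_i\,\ell_iz_i$. The matrices $\ell_iz_i$ are continuous and independent, so $|\delta w|\lesssim|\delta x|$. Gronwall's inequality gives $\delta x=0$, and hence $\delta w=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:der}]
Put
\[ \beta_k=(-A)^kb_i,\qquad \eta_k=-\sum_{l<k}(A^T)^{k-1-l}Q\beta_l . \]
By \eqref{e:ham},
\[ \frac{d}{dt}\big(\beta_k^Tp+\eta_k^Tx\big)=\beta_{k+1}^Tp+\eta_{k+1}^Tx-\sum_jw_j(\eta_k^Tb_j)z_j . \]
For an actuator $j$ that is used,
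\[ \eta_k^Tb_j=-\sum_{l<k}(-1)^l\ip{CA^lb_i}{CA^{k-1-l}b_j} \]
vanishes when $k<2r-1$, and equals $(-1)^r\ip{\ell_i}{\ell_j}$ when $k=2r-1$. This determines the derivatives of $z_i$ up to order $2r$. The claims about $f_i$ follow from Leibniz's rule, since $xx^T=X$, $px^T=PX$ and $pp^T=PXP$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:core}]
Rescale the interval to $[-1,1]$, and let
\[ \mathcal E(s)=\int_{-s}^s\big((\varphi^{(r)})^2+|\varphi|\big). \]
We may assume $\mathcal E(1)\le1$. Let $\frac12\le s-d<s\le1$. Multiply the differential inequality by a cutoff that is supported in $(-s,s)$ and equals $1$ on $[-s+d,s-d]$. Integrating by parts $r$ times gives
\[ \mathcal E(s-d)\lesssim d^{-r}\mathcal E(s)^{1/2}\sum_{j<r}\|\varphi^{(j)}\|_{L^2(-s,s)} . \]
On $(-s,s)$, the Gagliardo--Nirenberg inequality with $\theta=(2j+1)/(2r+1)$ gives
\[ \|\varphi^{(j)}\|_2\lesssim\|\varphi^{(r)}\|_2^{\theta}\|\varphi\|_1^{1-\theta}+\|\varphi\|_1\lesssim\mathcal E(s)^{\frac12+\frac1{2r+1}} . \]
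The numbers $\mathcal E_k=\mathcal E(\frac12+2^{-k-1})$ therefore satisfy $\mathcal E_{k+1}\lesssim2^{rk}\mathcal E_k^{1+1/(2r+1)}$. If $\mathcal E_0$ is small enough, induction gives $\mathcal E_k\le2^{-r(2r+1)k}\mathcal E_0$. Hence $\mathcal E(\frac12)=0$.
\end{proof}

\end{document}
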